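# Bounded Independence for Ranking and the Randomness Threshold of the Oblivious Matching Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted Ranking algorithm of Chan, Chen and Wu beats ratio 0.5 for oblivious matching by giving every node an independent rank from a finite set. We ask how much of this randomness is needed, and we determine the number of random bits up to an additive constant.

For a fixed number of ranks and a positive adjustment function, we prove that almost $k$-wise independence, with $k$ a constant, preserves the expected matched weight on every node-weighted graph, up to $\epsilon$ times the optimum. For unweighted graphs, we also prove that constantly many ranks, with any fixed tie-breaking order, match as many nodes in expectation as a uniformly random permutation, up to $\epsilon n$. Hence $\log\log n+O_\epsilon(1)$ random bits achieve ratio $0.560-\epsilon$ on general unweighted graphs, and $\log\log n+O(1)$ bits achieve $0.5014$ with node weights.

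Conversely, there is a constant $C_\epsilon$ such that every algorithm that chooses its probing list with at most $\log\log n-C_\epsilon$ random bits has ratio at most $0.5+\epsilon$, even on unweighted bipartite graphs.

*Key Words and Phrases:* Oblivious matching, ranking, bounded independence, randomness complexity

## 1 INTRODUCTION

For the Oblivious Matching Problem, randomness is the only way to do better than ratio 0.5. Chan, Chen and Wu (2018) showed that a finite sample space suffices even with node weights: every node draws one of 10,000 ranks, and ties are broken deterministically. That space has $10{,}000^n$ points. We ask how small it can be made, and whether an algorithm other than Ranking could use a much smaller one.

**Oblivious Matching Problem.** An adversary fixes a graph $G=(V,E)$ on $n$ nodes with weights $w_u\ge 0$. The algorithm sees the nodes and weights but not the edges, and it outputs a random *list* of all pairs of nodes. The pairs are probed in this order. A pair is accepted if it is an edge whose endpoints are both unmatched. The *performance ratio* is the worst-case ratio of the expected weight of the matched nodes to the weight $w(\mathrm{OPT})$ covered by an optimal matching. The list is fixed before probing, so an algorithm with $b$ random bits uses at most $2^b$ lists on given nodes and weights.

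**Ranking with Finite Sampling.** Fix an integer $m$ and a non-increasing *adjustment function* $\psi:[m]\to[0,1]$. A *configuration* $\sigma\in\Omega_m:=[m]^V$ gives node $u$ the rank $\sigma(u)$ and the adjusted weight $\psi(\sigma(u))w_u$. The nodes are sorted by decreasing adjusted weight, with ties broken by a fixed order on $V$, and the pairs are probed lexicographically. We write $M(\sigma)$ for the resulting matching. In the unweighted case, nodes are simply sorted by rank. We call the version that uses a uniformly random permutation *continuous* Ranking.

### 1.1 Background of the Problem

*Unlimited Randomness.* Aronson et al. (1995) were the first to beat 0.5 on general graphs. Ranking goes back to Karp et al. (1990). On general unweighted graphs, its ratio was shown to be at least 0.523 (Chan et al. 2014), then 0.526 (Chan et al. 2018), 0.5469 (Derakhshan et al. 2026) and 0.560 (Derakhshan and Yu 2026). On bipartite graphs it is at least 0.696 (Mahdian and Yan 2011). For general graphs with node weights, Chan et al. (2018), building on Aggarwal et al. (2011), proved 0.501505 with finite sampling and 0.501512 with continuous sampling.

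*Limited Randomness.* All these algorithms use $\Omega(n)$ random bits. In the unweighted case, sampling lists and taking a union bound over all graphs reduces this non-constructively to $O(\log n)$ bits, as in Dürr et al. (2016, Theorem 1). We know of no better upper bound for oblivious matching, and of no lower bound that grows with $n$.

The closest earlier work concerns Online Bipartite Matching. Dürr et al. (2016) analyzed Ranking with finitely many independent ranks, and they proved that online Ranking algorithms need $\Omega(\log\log\log n)$ bits to beat 0.5. Pena and Borodin (2016) raised this to $(1-o(1))\log\log n$ for all online algorithms. Buchbinder et al. (2023) matched that bound, with ratio 0.536, or 0.524 with node weights.

These results do not transfer to our problem. The algorithms of Buchbinder et al. inspect neighborhoods, and they are designed so that each node depends on few random bits. The lower bounds use an arrival order shared by all runs, whereas different lists may probe in unrelated orders.

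### 1.2 Our Contribution and Results

There are two obstacles.

- *Why should bounded independence suffice?* Analyses of Ranking move one node while holding all other ranks fixed. In a sample space of size $O(\log n)$, the other ranks typically determine the remaining one. Also, the status of a node can depend on every rank, through high degrees and long alternating paths.

- *Why should few lists fail?* One graph has to be bad for all the lists at once. The lists need not be lexicographic, and an edge that is early in one can be late in another.

**Retiring Nodes.** A distribution on $\Omega_m$ is *$(k,\delta)$-independent* if its restriction to any set of at most $k$ nodes is within total variation distance $\delta$ of uniform. In our analysis, we retire a node at a given rank once it is rarely free or its status is too sensitive to the other ranks. Few edges survive this process, and on a sparse graph the set of matched nodes can be approximated locally.

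**Theorem 1.1 (Bounded Independence).** *Fix $m$, a positive adjustment function $\psi$, and $\epsilon>0$. There are $k$ and $\delta>0$ such that, for every node-weighted graph and every $(k,\delta)$-independent distribution $\mu$ on $\Omega_m$,*
$$\big|\mathbb E_{\sigma\sim\mu}\,w(M(\sigma))-\mathbb E_{\sigma\sim\Omega_m}\,w(M(\sigma))\big|\le\epsilon\, w(\mathrm{OPT}).$$

The theorem holds graph by graph, so it does not depend on any particular analysis of the ratio.

**Finite vs. Continuous Sampling.** The best unweighted ratios are proved for a random permutation. With finitely many ranks, the fixed tie-breaking order can decide almost every choice in a dense graph. We show that its total effect is nevertheless small.

**Theorem 1.2 (Few Ranks Suffice).** *For every $\epsilon>0$ there is $m_0$ such that the following holds for all $m\ge m_0$. On every unweighted graph with $n$ nodes, and for every tie-breaking order, the expected numbers of nodes matched by Ranking with sample space $\Omega_m$ and by continuous Ranking differ by at most $\epsilon n$.*

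**The Threshold.** These theorems give our upper bound. The lower bound applies to all algorithms for the problem.

**Theorem 1.3 (Logarithmically Many Lists Suffice).**

(a) *Let $\rho\ge0.560$ be the ratio of continuous Ranking on general unweighted graphs. For every $\epsilon>0$, an explicit algorithm with $\log\log n+O_\epsilon(1)$ random bits has ratio at least $\rho-\epsilon$ on these graphs. The same holds for unweighted bipartite graphs, where $\rho\ge0.696$.*

(b) *An explicit algorithm with $\log\log n+O(1)$ random bits has ratio at least $0.5014$ on general node-weighted graphs.*

**Theorem 1.4 (Logarithmically Many Lists Are Needed).** *For every $\epsilon>0$ there is $c>0$ such that any algorithm that uses at most $c\log n$ lists on $n$ nodes of unit weight has ratio at most $0.5+\epsilon$, even on bipartite graphs.*

Thus, within a window of $O_\epsilon(1)$ bits around $\log\log n$, the best unweighted ratio rises from at most $0.5+\epsilon$ to at least $\rho-\epsilon$. The constants that depend on $\epsilon$ are very large, and we have not optimized them.

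## 2 PRELIMINARIES

Logarithms are binary. A node is *free* if it is present and not yet matched. The following is a form of the alternating path lemma (Chan et al. 2018, Lemma 3.5).

**Lemma 2.1 (Differences Do Not Multiply).** *Suppose the same edges are probed in the same order, starting from two sets of free nodes. Then the size of the symmetric difference of the free sets never increases.*

*Proof.* A probe acts on the indicators that its endpoints are free. It sends $(1,1)$ to $(0,0)$ and fixes the other three pairs. This map does not increase Hamming distance. □

**Fact 2.2 (Greedy Runs).**

(a) *As long as $u$ is unmatched, the runs on $G$ and $G-u$ accept the same edges.*

(b) *Deleting a node does not increase the number of matched nodes.*

(c) *The final matching depends only on the relative order of edges that share a node.*

Part (a) is immediate, and (b) follows from Lemma 2.1. For (c), the output is the unique matching such that each edge outside it meets an earlier edge inside it.

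**Fact 2.3 (Small Sample Spaces (Naor and Naor 1993)).** *For fixed $m,k,\delta$, a $(k,\delta)$-independent distribution on $[m]^n$ can be sampled in polynomial time from $\log\log n+O(1)$ random bits.*

For $m=2$, the seed length is $\log\log n+O(k+\log\frac1\delta)$; see also Buchbinder et al. (2023, Lemma 2.3). For general $m$, reduce blocks of $\lceil\log(2km/\delta)\rceil$ bits modulo $m$.

## 3 BOUNDED INDEPENDENCE FOR WEIGHTED CASE

We call $a=(u,i)\in V\times[m]$ a *copy* of $u$. It is *active* in $\sigma$ if $\sigma(u)=i$. Let $\Gamma$ be any simple graph on the copies, with a fixed order on its edges and no edge between two copies of the same node. We probe $\Gamma$ with only the active copies present.

Let $X_a(\sigma)$ indicate that $a$ is matched. In this section, $\mathbb E$ without a subscript refers to uniform $\sigma$, and $\lambda$ is the expected number of accepted edges under uniform $\sigma$.

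**Lemma 3.1.** *For all $m$ and $\epsilon\in(0,1)$ there are $k$ and $\delta>0$ such that, for every such $\Gamma$ and every $(k,\delta)$-independent $\mu$,*
$$\sum_a|\mathbb E_\mu X_a-\mathbb E X_a|\le\epsilon\lambda.$$

### 3.1 Retiring Copies

Fix $0<\theta\le\frac1{2m}$. We build a subgraph $H\subseteq\Gamma$, which does not depend on $\sigma$, starting from the empty graph. At any moment, let $F_a(\sigma)$ indicate that $a$ is active and is left unmatched by the current $H$. Let $\sigma^v$ be $\sigma$ with the rank of $v$ resampled. For a copy $a$ of $u$, define
$$p_a:=\mathbb E F_a,\qquad I_a:=\sum_{v\ne u}\mathbb E|F_a(\sigma)-F_a(\sigma^v)|.$$
Initially $p_a=1/m$ and $I_a=0$.

Go through the edges of $\Gamma$ in order. Skip an edge if one of its endpoints has retired. Otherwise add it to $H$, and then *retire* each endpoint $a$ with $p_a<\theta$ or $I_a>1/\theta$.

The function $F_a$ changes only when an edge at $a$ is added, and then it decreases pointwise. So an unretired copy always has $p_a\ge\theta$ and $I_a\le1/\theta$, and $F_a$ is frozen once $a$ retires.

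Let $Z$ be the final set of retired copies, and let $X^H_a$ indicate that $a$ is matched when $H$ is probed. The matching found in $\Gamma$ is maximal, so the one found in $H$ has at most $2\lambda$ edges in expectation. In particular,
$$\sum_a\left(\tfrac1m-p_a\right)\le4\lambda.\tag{1}$$

**Lemma 3.2 (Retirement Is Cheap).** *At the end of the construction, for every $\sigma$,*
$$\sum_a|X_a-X_a^H|\le2\sum_{a\in Z}F_a.$$
*Moreover, $\sum_{a\in Z}p_a\le24m\theta\lambda$.*

*Proof.* Probe $\Gamma$, but delete each $a\in Z$ from the free set at its retirement. This run accepts the same edges as the run on $H$. By Lemma 2.1, its final free set is within distance $\sum_{a\in Z}F_a$ of that of the unmodified run. Restoring the deleted copies adds at most the same amount. This proves the first claim.

A copy with $p_a<\theta$ contributes at least $\frac1{2m}$ to (1). So there are at most $8m\lambda$ such copies, and their $p_a$ sum to at most $8m\theta\lambda$.

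Resampling $v$ changes at most two of the values $F_a$, by Lemma 2.1. If $v$ is unmatched both before and after, no copy of another node is affected. Hence
$$\sum_aI_a\le4\sum_v\Pr[v\text{ is matched in }H]\le16\lambda.$$
So at most $16\theta\lambda$ copies have $I_a>1/\theta$. Adding the two bounds gives the second claim. □

The next lemma uses the stability in Lemma 2.1 to bound covariances. Behnezhad (2026) uses stability in a similar way, for a matching designed for that purpose.

**Lemma 3.3 (Few Copies Avoid an Event).** *At any moment and for any $g:\Omega_m\to\{0,1\}$, at most $8/\theta^5$ unretired copies $b$ satisfy $\mathrm{Cov}(g,F_b)\le-\theta^2/4$.*

*Proof.* Let $B$ be the set of these copies and let $F:=\sum_{b\in B}F_b$. We have $|F(\sigma)-F(\sigma^v)|\le2$. The Efron–Stein inequality therefore gives
$$\mathrm{Var}\,F\le\frac12\sum_v\mathbb E\big(F(\sigma)-F(\sigma^v)\big)^2\le\sum_v\mathbb E|F(\sigma)-F(\sigma^v)|\le\sum_{b\in B}(I_b+1)\le\frac{2|B|}\theta.$$
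By Cauchy–Schwarz, $(|B|\theta^2/4)^2\le\mathrm{Var}\,g\cdot\mathrm{Var}\,F\le|B|/(2\theta)$. □

**Lemma 3.4 (What Remains Is Sparse).** *$H$ has at most $136\lambda/\theta^7$ edges.*

*Proof.* Call an edge $ab$ of $H$ *heavy* if $\mathbb E F_aF_b\ge\theta^2/4$ just before it is added, and *light* otherwise. This expectation is the probability that the run on $H$ accepts $ab$. So there are at most $8\lambda/\theta^2$ heavy edges.

Define the *epoch* of $a$ as $\lfloor4(\frac1m-p_a)/\theta^2\rfloor$. By (1), there are at most $16\lambda/\theta^2$ epoch changes in total.

Given a light edge $ab$, go back to the last moment before its addition at which $a$ or $b$ had just changed epoch, or to the start if there is no such moment. Since then, each of $p_a,p_b$ has dropped by less than $\theta^2/4$. So at that moment $\mathbb EF_aF_b<3\theta^2/4$ and $p_ap_b\ge\theta^2$, which gives $\mathrm{Cov}(F_a,F_b)<-\theta^2/4$.

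At the start, $F_a$ and $F_b$ are independent. So the moment is an epoch change, say of $a$, and we charge $ab$ to it. Lemma 3.3 with $g=F_a$ shows that each epoch change is charged at most $8/\theta^5$ times. Hence there are at most $128\lambda/\theta^7$ light edges. □

### 3.2 Evaluating a Sparse Graph Locally

We view probing as a circuit without fan-out, in the spirit of Mayr and Subramanian (1992). The counting argument is related to the analysis of truncated Gale–Shapley by Floréen et al. (2010). It needs no bound on degrees.

**Lemma 3.5 (Uncertainty Is Conserved).** *Suppose $H$ has $h$ edges, and let $d\ge1$. There are $\{0,1\}$-valued functions $F_a^-\le F_a\le F_a^+$, each depending on at most $2^d$ ranks, such that $\sum_a(F_a^+-F_a^-)\le2h/d$ for every $\sigma$.*

*Proof.* Each copy has an input wire, which says whether it is active. Each edge is a gate that takes the current wires of its endpoints and outputs two new wires, by the rule
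$$(\alpha,\beta)\mapsto(\alpha(1-\beta),\ \beta(1-\alpha)).$$
Every wire either enters exactly one gate or is a final wire, carrying some $F_a$.

Extend the gate to an unknown value $*$ by the following rules and their mirror images:
$$(0,*)\mapsto(0,*),\qquad(1,*)\mapsto(*,0),\qquad(*,*)\mapsto(*,*).$$
The extended gate preserves the number of unknowns.

We evaluate the circuit in rounds. Input wires always carry their true values. In round 0, all $2h$ gate outputs are unknown. In round $j+1$, each gate is applied to the round-$j$ values of its inputs. By induction, known values are correct and stay known, and the round-$j$ value of a wire depends on a fixed set of at most $2^j$ inputs.

Let $U_j$ be the number of unknown wires in round $j$, and let $f_j$ be the number of those that are final. Conservation gives $U_{j+1}=U_j-f_j$. Hence $\sum_jf_j\le2h$. Since $f_j$ is non-increasing, $f_d\le2h/d$.

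Define $F_a^-$ and $F_a^+$ from the round-$d$ value of the final wire of $a$, by reading $*$ as 0 and as 1, respectively. □

**Proof of Lemma 3.1.** Let $\theta:=\epsilon/(192m)$, $d:=\lceil3808/(\epsilon\theta^7)\rceil$, $k:=2^d$ and $\delta:=1/d$. By Lemma 3.5,
$$|\mathbb E_\mu F_a-\mathbb EF_a|\le\delta+\mathbb E(F_a^+-F_a^-).$$
At most $2h$ copies are incident to $H$, and they include $Z$. Over these copies, the differences sum to at most $4h/d$. For them we have $X_a^H=\mathbf 1[a\text{ is active}]-F_a$, and for all others $X_a^H=0$. So $\sum_a|\mathbb E_\mu X^H_a-\mathbb EX^H_a|\le6h/d$.

Applying the first part of Lemma 3.2 under both distributions gives
$$\sum_a|\mathbb E_\mu X_a-\mathbb EX_a|\le\frac{6h}d+2\sum_{a\in Z}p_a+2\sum_{a\in Z}\mathbb E_\mu F_a\le\frac{14h}d+4\sum_{a\in Z}p_a.$$
By Lemmas 3.2 and 3.4, this is at most $\big(\frac{1904}{\theta^7d}+96m\theta\big)\lambda\le\epsilon\lambda$. □

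### 3.3 Adding the Weights

We allow $\psi$ to vanish here, because the function of Chan et al. (2018) has $\psi(m)=0$. Let $\psi_0$ be the least positive value of $\psi$. Let $W(\sigma)$ be the total weight of the matched nodes $u$ with $\psi(\sigma(u))>0$.

**Lemma 3.6.** *With $k,\delta$ as in Lemma 3.1, every $(k,\delta)$-independent $\mu$ satisfies $|\mathbb E_\mu W-\mathbb EW|\le\frac{\epsilon}{\psi_0}w(\mathrm{OPT})$.*

*Proof.* Let $\Gamma$ join all copies of $u$ to all copies of $v$ whenever $uv\in E$. Sort the copies by decreasing adjusted weight, then by the tie-breaking order, then by rank. Order the edges lexicographically. Probing $\Gamma$ is then exactly Ranking.

For $s>0$, let $\Gamma_s$ consist of the edges with an endpoint of adjusted weight at least $\psi_0s$. This is a prefix of the edge order. It contains every edge at the copies in
$$A_s:=\{(u,i):w_u\ge s,\ \psi(i)>0\}.$$
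Each accepted edge of $\Gamma_s$ covers a node of weight at least $\psi_0s$. Since $W=\int_0^\infty\sum_{a\in A_s}X_a\,ds$, Lemma 3.1 applied to each $\Gamma_s$ gives
$$|\mathbb E_\mu W-\mathbb EW|\le\epsilon\int_0^\infty\mathbb E\,\#\{u\text{ matched}:w_u\ge\psi_0s\}\,ds=\frac\epsilon{\psi_0}\,\mathbb E\,w(M(\sigma)).\qquad\square$$

**Proof of Theorem 1.1.** If $\psi$ is positive, then $W=w(M(\sigma))$. Apply Lemma 3.6 with $\epsilon\psi_0$ in place of $\epsilon$. □

**Proof of Theorem 1.3(b).** Take $m=10{,}000$ and $\psi(i)=1-\frac{e^{17i/m}-1}{e^{17}-1}$. Chan et al. (2018, Theorem 1.1) prove that $\mathbb E\,w(M(\sigma))\ge0.501505\,w(\mathrm{OPT})$.

A matched node stays matched when it is promoted (Chan et al. 2018, Section 2). So rank $m$ contributes at most a $1/m$ fraction of the expectation, and $\mathbb EW\ge0.50145\,w(\mathrm{OPT})$. Now apply Lemma 3.6 with $\epsilon=5\cdot10^{-5}\psi_0$, and use Fact 2.3 and $w(M(\sigma))\ge W$. □

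## 4 FINITE VS. CONTINUOUS SAMPLING FOR UNWEIGHTED CASE

Number the nodes $1,\dots,n$ in the tie-breaking order, and let $\gamma:=1/m$. Draw $y\in[0,1]^V$ uniformly. We compare two *systems*, in which the *score* of $u$ is, respectively,
$$y_u\qquad\text{and}\qquad\frac1m\Big(\lceil my_u\rceil-1+\frac u{n+1}\Big).$$
Sorting by score gives continuous Ranking in the first system and Ranking on $\Omega_m$ in the second. We ignore events of probability zero.

We use only three properties of the scores: they are distinct numbers in $[0,1]$, the score of $u$ is a non-decreasing function of $y_u$, and it is within $\gamma$ of $y_u$. The two systems therefore play symmetric roles. Primes refer to the second system.

By Fact 2.2(c), we may probe each edge at the *time* equal to the sum of the scores of its endpoints, breaking ties in a fixed way. For $e=uv$, this time is within $2\gamma$ of $\tau_e:=y_u+y_v$.

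Let $t_u\in[0,2]\cup\{\infty\}$ be the time at which $u$ is matched, and let $y_{-u}$ denote all coordinates except $y_u$. Define the *marginal position of $u$ at time $\tau$* as
$$Y_u(\tau):=\Pr[t_u\le\tau\mid y_{-u}].$$
This is a time-dependent version of the marginal position of Chan et al. (2018).

**Lemma 4.1 (Marginal Positions).** *In either system, $t_u$ is non-decreasing in $y_u$, and the following hold.*

(a) *If $t_u\le\tau$, then $y_u\le Y_u(\tau)$. If $t_u>\tau$, then $y_u\ge Y_u(\tau)$.*

(b) *For $x\ge0$, we have $0\le Y_u(\tau+x)-Y_u(\tau)\le x+2\gamma$.*

(c) *If $e=uv\in M$, then $|Y_u(\tau_e)-y_u|\le4\gamma$.*

*Proof.* Consider the neighbors of $u$ that, in $G-u$, are unmatched or have a partner with a larger score than $u$. By Fact 2.2(a), $u$ is matched to the one of least score, if there is any. As $y_u$ grows, this set shrinks, so the score of the partner does not decrease.

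Hence $t_u$ is non-decreasing in $y_u$, which gives (a). Raising $y_u$ by $x$ raises a finite $t_u$ by at least $x-2\gamma$, which gives (b). Part (c) follows from (a), (b) and $|t_u-\tau_e|\le2\gamma$. □

### 4.1 Comparing Marginal Positions

Fix $0<r\le1/8$ and assume $\gamma\le r^3$. All constants in $O(\cdot)$ in this section are absolute. Let $D_u:=Y_u-Y_u'$ and $\chi(x):=\max\{-1,\min\{1,x/r\}\}$. For $e=uv$, let
$$c_e:=\chi(D_u(\tau_e))+\chi(D_v(\tau_e)).$$
We track a smoothed version of $|D_u|$, an idea borrowed from error estimates for conservation laws (Kuznetsov 1976).

**Lemma 4.2.** *The expected numbers of matched nodes in the two systems differ by at most*
$$O(rn)+\mathbb E\sum_{e\in M\setminus M'}c_e+\mathbb E\sum_{e\in M'\setminus M}(-c_e).$$

*Proof.* The difference is at most $\sum_u\mathbb E|D_u(2)|$. The function $\Phi(x):=\int_0^x\chi$ is convex and satisfies $\Phi(x)\ge|x|-r$. The function $D_u$ is right-continuous, has bounded variation, and vanishes at negative times. So the chain rule, with convexity at the jumps, gives
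$$|D_u(2)|-r\le\int\chi(D_u)\,dY_u-\int\chi(D_u)\,dY_u'.$$
Since $D_u$ depends only on $y_{-u}$, the first integral equals $\mathbb E[\chi(D_u(t_u))\mathbf 1[t_u<\infty]\mid y_{-u}]$. The second has the same form with $t'_u$.

In each, replace the matching time by $\tau_e$, where $e$ is the edge that matches $u$. By Lemma 4.1(b), this costs $O(\gamma/r)$. Now sum over $u$ and take expectations. The edges of $M\cap M'$ cancel. □

### 4.2 Counting Critical Pairs

Let $\ell_{uv}:=\Pr[uv\in M\mid y_{-v}]$, so that $\sum_u\ell_{uv}\le1$. Let $\kappa(r)$ be the expected number of ordered pairs $(u,v)$ with $uv\in M$ and $r^5<\ell_{uv}<r^{1/4}$.

**Lemma 4.3.** *We have $\mathbb E\sum_{e\in M\setminus M'}c_e\le O(r^{1/4}n)+2\kappa(r)$.*

*Proof.* Let $e\in M\setminus M'$ and $\tau:=\tau_e$. The second system rejects $e$, so we can name its endpoints $u,v$ such that $t_u'\le\tau+2\gamma$. We call $(u,v)$ *critical* if, in addition, $y_u,y_v\le1-2r$ and
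$$Y_u'(\tau)<y_u+r,\tag{2}$$
$$Y'_u(\tau)+Y'_v(\tau)<\tau-5r^2.\tag{3}$$

If (2) fails, then Lemma 4.1(c) gives $\chi(D_u(\tau))\le-1+4\gamma/r$, so $c_e\le O(r)$. If (3) fails, then $D_u(\tau)+D_v(\tau)\le5r^2+8\gamma$. Since $\chi$ is odd, non-decreasing and $\frac1r$-Lipschitz, again $c_e\le O(r)$. In expectation, $2rn$ nodes have $y_u>1-2r$. As $c_e\le2$ always, it suffices to show that the expected number of critical pairs is at most $O(r^{1/4}n)+\kappa(r)$.

For a critical pair, Lemma 4.1 gives $Y_u'(\tau)\ge y_u-4\gamma$. Then (3) and Lemma 4.1 give
$$Y'_v(\tau)<y_v-4r^2\qquad\text{and}\qquad t'_v>\tau+2\gamma\ge t_u'.\tag{4}$$
The critical pairs not counted by $\kappa(r)$ fall into three cases.

**Case 1: $t_u'<\tau-\sqrt r$.** Fix $y_{-u}$, and let $g(s)$ be the value of $\min\{t'_u,2\}$ when $y_u=s$. By (2), $g(y_u+r)\ge\tau>g(y_u)+\sqrt r$. Since $g$ is non-decreasing with values in $[0,2]$,
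$$\int_0^{1-r}\big(g(s+r)-g(s)\big)\,ds\le2r.$$
So such an increase occurs with probability at most $2\sqrt r$. Each $u$ has at most one partner in $M$. Hence this case contributes at most $2\sqrt r\,n$.

**Case 2: $t'_u\ge\tau-\sqrt r$ and $\ell_{uv}\ge r^{1/4}$.** Fix $y_{-v}$. At most $r^{-1/4}$ nodes $u$ have $\ell_{uv}\ge r^{1/4}$. By (4) and Fact 2.2(a), $t'_u$ equals the matching time of $u$ in $G-v$, which does not depend on $y_v$. So for each such $u$, the value $y_v=\tau-y_u$ is confined to an interval of length $\sqrt r+2\gamma$. This case contributes $O(r^{1/4}n)$.

**Case 3: $\ell_{uv}\le r^5$.** All runs considered in this case belong to the second system. Let $Y_v'^{\,-u}$ denote $Y'_v$ computed in $G-u$. Call an ordered pair $(u,v)$

- *influential* if $|Y'_v(x)-Y_v'^{\,-u}(x)|\ge r^2$ for some $x\in[0,2]$;
- *wide* if $\Pr[uv\in M'\mid (y_z)_{z\ne u,v}]\ge r^4$.

Both properties are determined by $y_{-v}$. The expected number of wide pairs is at most $n/r^4$.

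For fixed $u$ and $x$, Lemma 2.1 gives $\sum_{v\ne u}\mathbb E|Y'_v(x)-Y_v'^{\,-u}(x)|\le1$. By Lemma 4.1(b), an influential pair has a difference of at least $r^2/2$ at some point of a fixed grid of spacing $r^2/4$. By Markov's inequality, the expected number of influential pairs is $O(n/r^4)$.

**Claim 4.1.** *A critical pair that is not influential is wide.*

*Proof of the claim.* Let $a:=Y_u'^{\,-v}(\tau)$ and $b:=Y_v'^{\,-u}(\tau)$. By (4), $b<Y_v'(\tau)+r^2<y_v$. So $v$ is unmatched through time $\tau$ in $G-u$.

Consider any value of $y_u$ for which $u$ is unmatched through time $\tau$ in $G$. By Fact 2.2(a), $v$ is then also unmatched through time $\tau$ in $G$. By the same fact, $u$ is unmatched through time $\tau$ in $G-v$. Hence $a\le Y_u'(\tau)$, and (3) gives $a+b<\tau-4r^2$.

Keeping $\tau,a,b$ fixed, move $(y_u,y_v)$ to any point of $(a,a+r^2)\times(b,b+r^2)$. This square lies in $[0,1]^2$, because $a<1-r$ by (2), and $b<1-2r$. The edge $uv$ is now probed before time $\tau$.

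Suppose it is rejected. The first of $u,v$ to be matched is then matched to a third node by time $\tau$, and the same happens when the other one is deleted. This contradicts $y_u>a$ or $y_v>b$. So $uv\in M'$ on a square of area $r^4$. □

Given $y_{-v}$, a pair with $\ell_{uv}\le r^5$ lies in $M$ with probability at most $r^5$. By the claim, Case 3 contributes at most $r^5\cdot O(n/r^4)=O(rn)$. This completes the proof of Lemma 4.3. □

**Proof of Theorem 1.2.** Define $\kappa'(r)$ like $\kappa(r)$, for the second system. Exchanging the systems negates $c_e$. So Lemmas 4.2 and 4.3 bound the difference by
$$O(r^{1/4}n)+2\kappa(r)+2\kappa'(r)\qquad\text{whenever }\gamma\le r^3.$$
Choose $r_0\le 1/8$ and an integer $J$, and let $r_{j+1}:=r_j^{20}$. The intervals $(r_j^5,r_j^{1/4})$ are disjoint, so $\sum_j(\kappa(r_j)+\kappa'(r_j))\le2n$. Hence some $j<J$ has $\kappa(r_j)+\kappa'(r_j)\le2n/J$.

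For $m\ge r_J^{-3}$, the difference is therefore $O(r_0^{1/4}+1/J)\,n$. It remains to take $r_0$ small and $J$ large in terms of $\epsilon$. □

**Proof of Theorem 1.3(a).** Choose $m$ by Theorem 1.2 with error $\epsilon/2$. Choose $k,\delta$ by Theorem 1.1 with $\psi(i)=1/i$ and error $\epsilon/2$. Sample $\sigma$ by Fact 2.3.

By Fact 2.2(b), it suffices to bound the number of matched nodes in the subgraph induced by the $n_0$ nodes of a maximum matching. The restriction of $\sigma$ to these nodes is still $(k,\delta)$-independent. So the expected number is at least $(\rho-\epsilon)n_0$. If $G$ is bipartite, then so is the subgraph. The stated bounds on $\rho$ are those of Derakhshan and Yu (2026, Theorem 1.1) and Mahdian and Yan (2011). □

## 5 LOWER BOUND VIA TREES OF PREFERENCES

Each list gives every node $v$ an order on the other nodes, namely the order in which their pairs with $v$ are probed. We first find two sets of nodes on which all these orders respect a binary tree. We then place a random graph on these sets, so that under any one list the orders look locally uniform and independent.

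Ramsey arguments against few permutations were used by Dürr et al. (2016) and, for secretary problems, by Kesselheim et al. (2015). Hiding the optimal matching in leaves goes back to Dyer and Frieze (1991).

### 5.1 Finding Common Trees

**Definition 5.1 (Tree).** An injection $f:\{0,1\}^d\to V$ is a *$d$-tree* for a family of orders if the following holds for every string $p$ shorter than $d$. In each order, the images of the strings starting with $p0$ either all precede or all follow the images of the strings starting with $p1$.

**Lemma 5.2 (Two Facing Trees).** *Given $N$ lists on $n\ge2^{5Nd2^d}$ nodes, there are maps $f_L,f_R:\{0,1\}^d\to V$ with disjoint images, such that each is a $d$-tree for all $N$ orders of all nodes in the image of the other.*

*Proof.* We first show that any $2^{(q+1)d}$ nodes contain a $d$-tree for any $q$ orders. Split the nodes into two equal sets. For each order in turn, keep the first half of the set whose median comes earlier, and the second half of the other set. This leaves two sets of size $2^{(q+1)(d-1)}$ that are separated in every order. Recurse in each.

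Now fix a set $R$ of $2^{(N+1)d}$ nodes. Each node outside $R$ chooses a $d$-tree in $R$ for its own $N$ orders. There are at least $2^{4Nd2^d}$ such nodes and at most $2^{2Nd2^d}$ possible choices. So at least $2^{2Nd2^d}\ge2^{(N2^d+1)d}$ nodes make the same choice $f_R$. Among them there is a $d$-tree $f_L$ for the $N2^d$ orders of the nodes in the image of $f_R$. □

### 5.2 Constructing the Random Graph

Let $t\ge1$, $D:=2^t$ and $\eta:=D^{-3/4}$. The integers $B,K,d'$ will be chosen in terms of $D$ alone, and we set $d:=tB+d'$.

An *address* is a string in $\{0,1\}^{tB}$, divided into $t$ consecutive blocks of length $B$. A *selector* $T=(T_1,\dots,T_t)$ picks one position in each block. A *$T$-cube* is a set of $D$ addresses that agree outside these positions.

1. **Core nodes.** For every address $x$, selector $T$ and $T$-cube $C$, create $K$ left nodes with address $x$ and selector $T$. Each has $D$ *ports*, labeled $(x,y)$ for $y\in C$. Create right nodes symmetrically, with address $y$ and ports $(x,y)$ for $x\in C$. Let $A$ be the total number of core nodes.

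2. **Pairing.** Each label occurs on $KB^t$ left ports and on as many right ports. For each label independently, pair these ports uniformly at random. Paired ports are *mates*.

3. **Cutting.** Cut each pair independently with probability $\eta$. An uncut pair becomes an edge. For a cut pair labeled $(x,y)$, join the left port to a new right *leaf* with address $y$, and join the right port to a new left leaf with address $x$.

4. **Placing.** Give all nodes distinct uniformly random *suffixes* in $\{0,1\}^{d'}$. A left node with address $x$ and suffix $s$ is placed at $f_L(xs)$. Right nodes are placed by $f_R$ in the same way. All other nodes of $V$ are isolated.

The graph is bipartite. It is also simple, since the neighbors of a core node have distinct addresses.

Fix one of the lists. A port is *open* if its node is still free when the edge at that port is probed. A leaf is matched exactly when the port it is joined to is open.

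**Lemma 5.3 (Leaves Are Rarely Matched).** *The parameters $B,K,d'$ can be chosen in terms of $D$ so that, for each of the lists, a uniformly random port is cut and open with probability at most $3\eta/\sqrt D$.*

*Proof.* The list orders the ports of each core node, and openness obeys the following rule:

> A port is open if and only if every earlier port of the same node is uncut and has a mate that is not open.

Indeed, a port is cut or has an open mate exactly when the other endpoint of its edge is free at the time of probing.

**The local tree.** Take the random port as a root. The *children* of a port are the mates of the other $D-1$ ports of its node, whether or not these pairs are cut. Explore to an even depth $h$, which will be chosen in terms of $D$.

For fixed $h$ and $B$, let $K\to\infty$ and then $d'\to\infty$. Each selector accounts for the same number of ports with a given label. So the explored labels, selectors, suffixes and cuts converge in total variation to the following *ideal model*:

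- the nodes reached are distinct, and the root label is uniform;
- each node reached has a fresh uniform selector and a fresh uniform suffix;
- all pairs, including the pair of the root, are cut independently.

The rate of convergence does not involve the lists. We work in the ideal model.

Index the children of a port by the non-zero patterns in $\{0,1\}^t$. The label of a child is obtained from that of its parent by flipping this pattern, in one of the two addresses, at the positions of an independent selector. By induction, the label of every port in the tree is uniform. It is also independent of the suffix of the port's node.

**The number of earlier ports.** Consider a port $(x,y)$ of a left node $v$; right nodes are symmetric. The address and suffix of $v$ determine its place in $V$, and hence its order on the image of $f_R$.

Let $z_i=1$ if, in this order, the strings starting with $y_1\cdots y_i$ come after those starting with $y_1\cdots y_{i-1}\bar y_i$. Let $z_i=0$ otherwise. Then $z_i$ is $y_i$ plus a function of $y_1,\dots,y_{i-1}$, modulo 2. So $y\mapsto z$ is a bijection, and $z$ is uniform.

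Exactly $2^{t-j}$ addresses in the cube of $v$ first differ from $y$ at position $T_j$. Since $f_R$ is a tree for $v$, the number of earlier ports is
$$\sum_{j=1}^t2^{t-j}z_{T_j}.$$
Reveal the selector of $v$ after its suffix. Given everything revealed before the selector, the bits $z_{T_j}$ are independent, and the mean of $z_{T_j}$ is the fraction $\phi_j$ of ones in block $j$ of $z$. So the number of earlier ports is within total variation distance $\sum_j|\phi_j-\frac12|$ of uniform on $\{0,\dots,D-1\}$. As $z$ is uniform, this bound has expectation at most $t/(2\sqrt B)$.

Now keep only the children that are mates of earlier ports, and reveal the tree level by level. There are at most $D^h$ ports of depth less than $h$ in the full tree. So, except with probability $D^ht/(2\sqrt B)$, the pruned tree can be coupled with a Galton–Watson tree whose offspring number is uniform on $\{0,\dots,D-1\}$.

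**Solving the recursion.** We use a fixed-point argument in the style of Karp and Sipser (1981). Declare the ports at depth $h$ open, and apply the rule upward. The rule is order-reversing and $h$ is even, so this gives an upper bound on the indicator that the root is open. On the Galton–Watson tree, this bound has mean $o_h$, where $o_0=1$, $o_{j+1}=g(o_j)$, and
$$q(o):=\eta+(1-\eta)o,\qquad g(o):=\frac1D\sum_{i=0}^{D-1}(1-q(o))^i=\frac{1-(1-q(o))^D}{D\,q(o)}.$$
Since $g$ is decreasing, the even iterates decrease to a limit $\alpha$. With $\beta:=g(\alpha)$, we have $g(\beta)=\alpha$.

The function $\Lambda(x):=\eta x+(1-\eta)\frac{1-(1-x)^D}D$ is strictly increasing on $[0,1]$, and
$$\Lambda(q(\alpha))=q(\alpha)q(\beta)=\Lambda(q(\beta)).$$
Hence $\alpha=\beta$, and so $\alpha^2\le q(\alpha)g(\alpha)\le1/D$.

Choose an even $h$ with $o_h\le2/\sqrt D$. Then choose $B$, $K$ and $d'$, in this order, so that the two coupling errors total at most $\eta/\sqrt D$. In the ideal model, the root is cut independently with probability $\eta$. The lemma follows. □

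**Proof of Theorem 1.4.** Choose $D$ so large that
$$1+3D^{-1/4}<(1+2\epsilon)\big(1-e^{-D^{1/4}}\big).$$
Take the parameters from Lemma 5.3, and let $c:=1/(5d2^d)$. Then Lemma 5.2 applies to any $N\le c\log n$ lists.

There are $AD$ ports. So, for each list, the expected number of matched nodes is at most
$$A+AD\cdot\frac{3\eta}{\sqrt D}=A\big(1+3D^{-1/4}\big).$$
On the other hand, every core node with a cut port can be matched to a leaf of its own. Hence
$$\mathbb E\,w(\mathrm{OPT})\ge2A\big(1-(1-\eta)^D\big)\ge2A\big(1-e^{-D^{1/4}}\big).$$
Average over the algorithm's choice of list. On some outcome of the random graph, the algorithm matches fewer than $(0.5+\epsilon)\,w(\mathrm{OPT})$ nodes in expectation. □

*Remark.* The hard graph can be given a nearly perfect matching. After halving $c$, any $\sqrt n$ nodes contain a hard graph. By Fact 2.2(b), it stays hard when restricted to the nodes of a maximum matching. Removing these nodes and repeating gives a disjoint union of hard graphs with a matching that covers all but $\sqrt n$ nodes.
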